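# Left Behind by the Features: A Distortion Threshold for Hidden Gaussian Subclasses

Claude

*Autonomous unpublished manuscript*

## Abstract

Sohoni et al. showed that worst-subclass risk can be minimized without subclass labels when the subclasses are exactly Gaussian in the learner's feature space. We ask how far this extends to imperfect features. We consider binary classification in which every subclass has mass at least $\alpha$ and is Gaussian with identity covariance in a latent space $\mathbb R^d$. The features are an unknown bi-Lipschitz embedding of that space, with distortion at most a fixed $L>1$. As $\alpha\to0$, the critical width of a latent slab separating the two classes' subclass means is

$$D^*=\sqrt{2(1-L^{-2})\log(1/\alpha)},$$

provided $2\le d=o(\log(1/\alpha))$. Above this width, a learner with enough data has vanishing worst-subclass error. Below it, every learner has worst-subclass error at least $1/2-o(1)$ on some instance, even with infinite data, although subclass labels would allow error $\alpha^{\Omega(1)}$. In every dimension $d\ge2$, the same formula is correct within a factor of 7. If oppositely labeled means are only required to be pairwise far apart, and $5\le d=o(\log(1/\alpha))$, then every fixed $L>1$ raises the threshold to that of ordinary average-risk minimization.

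## 1 Introduction

A classifier with small average error can fail on a rare, unlabeled subclass. Sohoni et al. [1] address this problem, called hidden stratification, with GEORGE, which clusters learned features and then trains robustly over the clusters. They model the data as $X=g(V)$, where $V$ is Gaussian within each subclass. Their Theorem 1 says that a version of the method has excess robust risk $\tilde O(n^{-1/2})$, as it would with subclass labels, if the learner can undo $g$.

A learned representation will undo $g$ only approximately. Suppose it gets every latent distance right to within one percent. Is a guarantee like theirs still possible, for any algorithm? We show that it is not, and determine what can replace it.

First, in Section 3 we measure feature quality by bi-Lipschitz distortion $L$. We reduce lower bounds to finding nonlinear symmetries of the latent class distributions.

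Second, in Section 4 we construct such a symmetry in the plane. It preserves both class distributions exactly and nearly exchanges rare subclasses with opposite labels. For small $\alpha$, it exists even when a slab of width almost $D^*$ separates the two classes' means.

Third, in Section 5 we show that the construction is optimal, including its constant, when $d=o(\log(1/\alpha))$. That argument pays for a Jacobian exponential in $d$. A second argument, using entropy and a fixed-point theorem, removes the dimension at the cost of a factor of 7.

Fourth, in Section 6 we drop linear separability. In low dimension $d\ge5$, any fixed distortion then destroys the whole leading-order advantage over average-risk minimization.

The table lists the separation needed for vanishing worst-subclass error, in units of $\sqrt{2\log(1/\alpha)}$, for $5\le d=o(\log(1/\alpha))$.

| Learner | Means separated by a slab | Means separated pairwise |
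|---|---|---|
| With subclass labels, or with $L=1$ | $0$ | $0$ |
| Best without subclass labels, fixed $L>1$ | $\sqrt{1-L^{-2}}$ | $1$ |
| Average-risk minimizer | $1$ | $1$ |

## 2 Background

### 2.1 Related Work

**Robustness without group labels.** Group DRO [2] uses known groups. Other methods protect all sufficiently large subpopulations [3, 4] or try to discover the groups [1, 6]. Lin et al. [5] show that invariant features cannot in general be learned without environment information. With undistorted features, the extreme means of a Gaussian location mixture can be estimated consistently [7, 8]. The obstruction studied here persists with infinite data.

**Identifiability of latent variables.** Hyvärinen and Pajunen [9] showed that unrestricted nonlinear maps make latent variables unidentifiable. We borrow two of their devices: conditional quantile maps and rotations through a radius-dependent angle. The use of slowly varying rotations as near-isometries goes back to John [12].

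The closest positive results we know are those of Kivva et al. [10], who identify Gaussian mixture priors under piecewise affine maps, and of Buchholz and Schölkopf [11], who approximately identify nearly isometric maps. Neither gives a threshold in terms of subclass mass, and we know of no earlier result that does.

**Transport inequalities.** Our Lipschitz estimate is in the spirit of Caffarelli's contraction theorem [15], but is proved directly. The dimension-free bound uses results of Fathi, Indrei and Ledoux [13] and of Otto and Villani [14].

### 2.2 Problem Setup

There are finitely many subclasses $c$, with masses $\pi_c$ and labels $y_c\in\{+,-\}$, and both labels occur. The learner sees independent copies of $(X,Y)$ but not the subclass. It may output any measurable, possibly randomized, classifier $f$. The *robust error* is

$$\operatorname{err}(f)=\max_c\Pr\big(f(X)\ne Y\mid c\big).$$

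Throughout, $A=\log(1/\alpha)$ and $D^*=\sqrt{2(1-L^{-2})A}$. We write $G$ for a standard Gaussian vector, $\varphi$ for its density, $\Phi$ for the normal distribution function, and $T_\#$ for pushforward by $T$.

## 3 Modeling Imperfect Features

### 3.1 A Gaussian Model with a Distorted Feature Map

An *instance* assigns a mean $\mu_c\in\mathbb R^d$ to each subclass and specifies one injective map $g:\mathbb R^d\to\mathbb R^q$, with $q$ arbitrary. In subclass $c$,

$$V=\mu_c+G,\qquad X=g(V).$$

The *distortion* of $g$ is $\operatorname{Lip}(g)\operatorname{Lip}(g^{-1})$, with the inverse defined on the image.

Let $P_y$ be the measure with density $p_y=\sum_{y_c=y}\pi_c\varphi(\cdot-\mu_c)$. Let $C_y$ be the convex hull of the means with label $y$. The *gap* is $\operatorname{dist}(C_+,C_-)$, the width of the widest separating slab. We write $\mathcal C(d,\alpha,L,D)$ for the instances with all masses at least $\alpha$, distortion at most $L$, and gap at least $D$.

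The hyperplane in the middle of the slab, composed with $g^{-1}$, has robust error at most $\Phi(-D/2)$. With subclass labels and unlimited data, this error is therefore attainable whatever the distortion.

### 3.2 What Can Coarse Labels Fail to Reveal?

We first record the baseline.

**Example 3.1.** The Bayes rule minimizes average error by comparing $p_+$ with $p_-$ at $g^{-1}(X)$. Let $r=\sqrt d+s$, and suppose oppositely labeled means are at distance at least $D\ge\sqrt{2A}+2r$. Since $\alpha e^{-r^2/2}>e^{-(D-r)^2/2}$, the rule is correct within distance $r$ of every mean. Its robust error is at most $\Pr(|G|>r)\le e^{-s^2/2}$.

Conversely, take two subclasses of masses $\alpha$ and $1-\alpha$ at distance $D=(1-\delta)\sqrt{2A}$. The error on the rare one is $\Phi\big(D^{-1}\log\frac{1-\alpha}{\alpha}-D/2\big)$, which tends to $1$ as $\alpha\to0$.

Call two instances *$\delta$-confusable* if they give the same law of $(X,Y)$ and every classifier satisfies

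$$\operatorname{err}_1(f)+\operatorname{err}_2(f)\ge1-\delta.$$

Every learner then has expected robust error at least $(1-\delta)/2$ on one of them, at every sample size.

**Lemma 1.** *Let $T$ be a bijection of $\mathbb R^d$ preserving $P_+$ and $P_-$, with $T$ and $T^{-1}$ both $L$-Lipschitz. Suppose $Q_\pm$ are probability mixtures of the subclass Gaussians with label $\pm$, and $\operatorname{TV}(T_\#Q_+,Q_-)\le\delta$. Then the maps*

$$g_1(v)=(v,Tv),\qquad g_2(v)=(T^{-1}v,v)$$

*have distortion at most $L$ and give $\delta$-confusable instances.*

All proofs are in Appendix A.

## 4 A Symmetry That Exchanges Rare Subclasses

**Theorem 1.** *Fix $L>1$ and $\delta\in(0,1)$. For all sufficiently small $\alpha$ and every $d\ge2$, the class $\mathcal C(d,\alpha,L,(1-\delta)D^*)$ contains a $\delta$-confusable pair. Both instances have $O(A^{3/4})$ distinct subclasses and smooth feature maps into $\mathbb R^{2d}$.*

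On each instance, the optimal robust error is at most $\alpha^{(1-\delta)^2(1-L^{-2})/4}$. Thus the guarantee of [1] cannot be extended to all feature maps of distortion $L$, for any $L>1$, even with a slower rate.

The construction starts from the classical fact that a wide Gaussian is a mixture of narrow ones. That mixture needs arbitrarily light components, and truncating it breaks its symmetries. We truncate in a way that keeps the log-likelihood ratio linear, and then restore an exact symmetry at asymptotically no extra distortion.

### 4.1 Step 1: Building the Subclasses

Put $D=(1-\delta)D^*$. Fix $K\in(1,L)$ so close to $L$ that $\tau=1-K^{-2}$ satisfies $D^2\le2(1-\delta)\tau A$. Set

$$a=\Big(\frac D{2K},\frac D2\Big),\qquad h=\Big(-\frac{KD}2,\frac D2\Big),\qquad b=A^{-1/4}.$$

Let $m$ be the least integer with $B:=mb\ge(K+K^{-1})D/2+A^{1/4}$, so that $m=O(A^{3/4})$. Split $[-B/\tau,B/\tau]$ into $m$ equal cells, with midpoints $z_1,\dots,z_m$. Define

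$$F(x)=\frac{x^2}2-\sum_{i=1}^m\log\cosh\big(b(x-z_i)\big),\qquad p_\pm(v)\propto e^{-F(v_1)-v_2^2/2\pm\langle a,v\rangle},$$

giving each class mass $1/2$. Note that $F$ is even. Limits below are as $\alpha\to0$.

**Lemma 2.** *For small $\alpha$, the density $p_\pm$ is a mixture of identity-covariance Gaussians with means*

$$(\mu,0)\pm a,\qquad \mu\in\{-B,-B+2b,\dots,B\},$$

*each of mass at least $\alpha$. The gap is at least $D$. Uniformly on $\mathbb R$,*

$$K^{-2}-o(1)\le F''\le1,\qquad F'''=o(1).$$

*Uniformly on $[-B,B]$, we have $F''=K^{-2}+o(1)$.*

### 4.2 Step 2: Reversing the Quantiles

The ratio $p_+/p_-$ is constant on each line orthogonal to $a$, so the two classes have the same conditional law on that line. Let $T$ send the $u$-quantile of each such line to its $(1-u)$-quantile. This is a smooth involution that preserves $P_+$ and $P_-$ exactly.

**Lemma 3.** *We have $\operatorname{Lip}(T)\le K+o(1)$ and $T(h)=-h$. Uniformly within any bounded distance of $h$, the derivative of $T$ converges to*

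$$R:(\xi_1,\xi_2)\mapsto(K\xi_2,\ \xi_1/K).$$

The point $h$ lies among the rare positive means, and $-h$ among the rare negative ones. Averaging over the nearby subclasses gives the mixtures $Q_\pm$ required by Lemma 1.

## 5 Analysis of the Threshold

To show that Theorem 1 is optimal, we compare two instances with the same observable law. A subclass of one cannot lie far outside the corresponding convex hull of the other, because its tail would then be too heavy.

**Lemma 4.** *Let $\mathcal I,\mathcal I'\in\mathcal C(d,\alpha,L,D)$ give the same law of $(X,Y)$. Then $T=g'^{-1}\circ g$ is a bijection of $\mathbb R^d$ with $T_\#P_\pm=P'_\pm$. For each subclass $c$ of $\mathcal I$, with label $y$, the following hold.*

*(a) Both $\operatorname{Lip}(T)$ and $\operatorname{Lip}(T^{-1})$ are at least $1$, and their product is at most $L^2$.*

*(b) If $\operatorname{Lip}(T^{-1})\le L$, then*

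$$\operatorname{dist}(T\mu_c,C'_y)\le\Delta_d:=\sqrt{2(1-L^{-2})(A+2d\log L)}.$$

*(c) In every dimension, $\operatorname{dist}\big(\mathbb E\,T(\mu_c+G),C'_y\big)\le\sqrt{12}\,D^*$.*

Part (b) compares densities along a ray. For part (c), we translate the subclass before applying $T$, and use Brouwer's theorem to steer the mean of its image directly away from $C'_y$. The translation may also change the shape of the image. A strengthened transport inequality shows that changing shape costs strictly more entropy than moving the mean by the same distance, which controls this effect.

**Theorem 2.** *Let $L\ge1$ and $s>0$. Suppose that either*

$$\text{(a)}\quad D\ge\Delta_d+2L^3(\sqrt d+s),\qquad\text{or}\qquad\text{(b)}\quad D\ge7D^*+2L^2s.$$

*There is a learner, given $(d,\alpha,L,D)$ but no subclass labels, whose classifiers satisfy*

$$\limsup_{n\to\infty}\operatorname{err}(\hat f_n)\le e^{-s^2/2}$$

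*almost surely on every instance in $\mathcal C(d,\alpha,L,D)$.*

Fix $L>1$ and take $s=A^{1/4}$. If $d=o(A)$, condition (a) becomes $D\ge(1+o(1))D^*$, matching Theorem 1. Condition (b) becomes $D\ge(7+o(1))D^*$ for every $d$.

## 6 Extension: Dropping Linear Separability

Lemma 4 says nothing about a subclass inside the convex hull of its class. Such a subclass can be hidden at almost no cost.

**Theorem 3.** *Fix $L>1$ and $\delta\in(0,1)$. For all sufficiently small $\alpha$ and every $d\ge5$, there is a $\delta$-confusable pair with distortion at most $L$ and all masses at least $\alpha$, in which oppositely labeled means are at distance at least $(1-\delta)\sqrt{2A}$.*

With subclass labels, the latent nearest-mean rule has vanishing robust error on these instances. By Example 3.1, the Bayes rule already succeeds at separation $(1+\delta)\sqrt{2A}$ when $d=o(A)$. Its threshold is therefore optimal for $5\le d=o(A)$.

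At $L=1$, by contrast, the proof of Lemma 4(a) shows that $T$ is an isometry. Uniqueness of Gaussian deconvolution then identifies the subclasses. The threshold thus jumps at $L=1$.

## 7 Conclusion

For identity-covariance subclasses in low latent dimension, protecting subclasses of mass $\alpha$ across a gap $D$ requires, to leading order, $1-L^{-2}<D^2/(2\log(1/\alpha))$. Rarer subclasses demand more faithful features, and more data cannot substitute for them.

The lower bounds also apply to any larger model, including one with general covariances. The upper bounds assume identity covariance and give no sample-size or running-time bound. The exact constant in high dimension remains open.

## Appendix A. Derivations and Proofs

### A.1 Proof of Lemma 1

Each $g_i$ multiplies squared distances by a factor in $[1+L^{-2},1+L^2]$. The ratio of these endpoints is $L^2$, so the distortion is at most $L$. Since $g_1=g_2\circ T$ and $T$ preserves both classes, the laws of $(X,Y)$ agree.

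Let $\psi(v)$ be the probability that $f$ predicts $+$ at $g_2(v)$. Then

$$\operatorname{err}_1(f)+\operatorname{err}_2(f)\ge\int(1-\psi)\,d(T_\#Q_+)+\int\psi\,dQ_-\ge1-\delta.\qquad\square$$

### A.2 Proofs from Section 4

Implied constants here depend only on $L$, $\delta$ and $K$.

**Proof of Lemma 2.** Expand

$$\prod_i2\cosh\big(b(x-z_i)\big)=\sum_{\epsilon\in\{\pm1\}^m}e^{b\sum_i\epsilon_i(x-z_i)}=\sum_\mu c_\mu e^{\mu x}.$$

Among the sign patterns with $b\sum_i\epsilon_i=\mu$, the largest contribution to $c_\mu$ puts the plus signs on the cells to the left of $\mu/\tau$. Cells have length $2b/\tau$, and the midpoint rule is exact for linear functions. The exponent of this contribution is therefore

$$-\frac\tau2\left(\int_{-B/\tau}^{\mu/\tau}z\,dz-\int_{\mu/\tau}^{B/\tau}z\,dz\right)=\frac{B^2-\mu^2}{2\tau}.$$

There are at most $2^m$ patterns, so $\log c_\mu=(B^2-\mu^2)/(2\tau)+O(m)$.

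Completing the square gives the stated means. Their masses are proportional to $c_\mu e^{(\mu\pm a_1)^2/2}$, and hence to

$$\exp\left(-\frac{(\mu\mp(K^2-1)a_1)^2}{2(K^2-1)}+O(m)\right).$$

These expressions sum to at most $e^{O(m)}$. Also $B+(K^2-1)a_1=KD+O(A^{1/4})$. Every mass is thus at least

$$\exp\big(-D^2/(2\tau)-O(A^{3/4})\big)\ge\exp\big(-(1-\delta)A-O(A^{3/4})\big)\ge\alpha$$

for small $\alpha$. The second coordinates of the means are $\pm D/2$, which gives the gap.

Finally, a Riemann sum with step $2b^2/\tau$ gives

$$1-F''(x)=\sum_ib^2\operatorname{sech}^2\big(b(x-z_i)\big)=\frac\tau2\int_{b(x-B/\tau)}^{b(x+B/\tau)}\operatorname{sech}^2z\,dz+O(b^2).$$

The integral is at most $2$. It tends to $2$ uniformly for $|x|\le B$, because $bB(1/\tau-1)\to\infty$. Differentiating the sum gives $|F'''|\le2b(1-F'')=o(1)$. $\square$

**Proof of Lemma 3.** Use the coordinates $x=v_1$ and $\theta=v_2/K+v_1/K^2$. The lines orthogonal to $a$ are the level sets of $\theta$. Given $\theta$, the density of $x$ is $f=e^{-U}$, where

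$$U(x)=F(x)+\frac{x^2}{2K^2}-\theta x+\text{const}.$$

By Lemma 2, $K^{-2}\le U''\le2$ for small $\alpha$, and $U'''=o(1)$. The map $T$ fixes $\theta$ and sends $x$ to the point $x'$ with

$$\int_{-\infty}^{x'}f=\int_x^\infty f.\tag{1}$$

*The derivative.* Let $\xi$ be a unit vector in the original coordinates, and let $\xi'$ be its image under the derivative of $T$. Put

$$\xi(r)=(1-r)\xi+r\xi',\qquad x_r=(1-r)x+rx'.$$

Since $T$ fixes $\theta$, the quantity $\dot\theta=\xi_2(r)/K+\xi_1(r)/K^2$ does not depend on $r$.

Let $\bar x$ be the mean of $f$, and set $\kappa(x)=f(x)^{-1}\int_x^\infty(z-\bar x)f(z)\,dz$. We have $\partial_\theta f(z)=(z-\bar x)f(z)$, so differentiating (1) gives

$$f(x')\big(\xi_1'-\dot\theta\kappa(x')\big)=-f(x)\big(\xi_1-\dot\theta\kappa(x)\big).\tag{2}$$

We claim that, uniformly in the base point and in $\xi$,

$$|\xi'|=O(1),\qquad\int_0^1\big[U''(x_r)\xi_1(r)-\dot\theta\big]\,dr=o(1).\tag{3}$$

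It suffices to check this along a subsequence of an arbitrary sequence of base points and unit vectors with $\alpha\to0$. For this check only, translate the $x$-axis so that $U'(0)=0$. Then

$$\bar x=O(1),\qquad |U'(z)|\asymp|z|,\qquad U(z)-U(0)\asymp z^2.$$

*Case 1: $x$ stays bounded.* Pass to a subsequence with $U''(0)\to\beta>0$. Since $U'''=o(1)$, the density $f$ converges locally uniformly to that of $N(0,1/\beta)$, under a common Gaussian bound. Hence $x+x'\to0$, $f(x)/f(x')\to1$, and $\kappa(x),\kappa(x')\to1/\beta$. Equation (2) gives $\beta(\xi_1+\xi_1')/2-\dot\theta\to0$, which proves (3).

*Case 2: $|x|\to\infty$.* Then $|x'|\to\infty$ too, with the opposite sign. Since $0<U''\le2$, the tail beyond $x$ has mass $(1+o(1))f(x)/|U'(x)|$ and conditional mean $x+o(1)$. Thus $\kappa(x)=(1+o(1))x/U'(x)$. The same statements hold at $x'$, so (1) gives

$$\frac{f(x)}{f(x')}=-(1+o(1))\frac{U'(x)}{U'(x')}.$$

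Taking logarithms shows that $|x'|\asymp|x|$, and then that $U(x')-U(x)=O(1)$. Substituting in (2), we get $|\xi'|=O(1)$ and

$$\Big[U'(x_r)\xi_1(r)-\dot\theta x_r\Big]_{r=0}^{r=1}=o(|x|).$$

The left side equals

$$(x'-x)\int_0^1\big[U''(x_r)\xi_1(r)-\dot\theta\big]\,dr+(\xi_1'-\xi_1)\frac{U(x')-U(x)}{x'-x}.$$

Dividing by $x'-x$ proves (3).

*The Lipschitz bound.* In the original coordinates, (3) reads

$$\int_0^1\big[F''(x_r)\xi_1(r)-\xi_2(r)/K\big]\,dr=o(1).\tag{4}$$

Multiply by $2(\xi_1'-\xi_1)$, which equals $-2K(\xi_2'-\xi_2)$. This gives

$$\int_0^1F''(x_r)\,\frac{d}{dr}\big(\xi_1(r)^2\big)\,dr+\xi_2'^2-\xi_2^2=o(1).$$

The function $\xi_1(r)^2$ decreases to its minimum on $[0,1]$ and then increases. Use $F''\le1$ on the first part and $F''\ge K^{-2}-o(1)$ on the second. The integral is then at least $K^{-2}\xi_1'^2-\xi_1^2-o(1)$. Consequently

$$K^{-2}|\xi'|^2\le K^{-2}\xi_1'^2+\xi_2'^2\le1+o(1).$$

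*Behavior near $h$.* The point $h$ lies on the line $\theta=0$, where $f$ is even. Hence $T(h)=-h$. Within a bounded distance of $h$, both $|x|$ and $|x'|$ are at most $KD/2+O(1)\le B$. So $F''(x_r)=K^{-2}+o(1)$ in (4). Together with $\xi_2'-\xi_2=-(\xi_1'-\xi_1)/K$, this gives $\xi'=R\xi+o(1)$. $\square$

**Proof of Theorem 1.** By Lemma 3, $T=T^{-1}$ is $L$-Lipschitz for small $\alpha$.

Let $Q_+$ give the positive subclass with mean $\mu_c$ a weight proportional to $\exp\big(-|\mu_c-h|^2/(2(K^2-1))\big)$. Let $Q_-$ be its image under $v\mapsto-v$, which is a mixture of negative subclasses.

The positive means lie on the horizontal line through $h$. They have spacing $2b\to0$ and extend at least $A^{1/4}$ on both sides of $h$. Riemann sums and Scheffé's lemma give

$$\operatorname{TV}\big(Q_\pm,N(\pm h,\Sigma)\big)\to0,\qquad\Sigma=\operatorname{diag}(K^2,1).$$

The map $R$ preserves $N(0,\Sigma)$. By Lemma 3, the density of $T^{-1}_\#N(-h,\Sigma)$ at $h+z$ therefore converges to the density of $N(0,\Sigma)$ at $z$. Scheffé's lemma gives $\operatorname{TV}(T_\#Q_+,Q_-)\to0$.

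For $d>2$, append standard Gaussian coordinates on which $T$ is the identity. Lemmas 1 and 2 finish the proof. $\square$

### A.3 Proofs from Section 5

We use two facts.

**Fact 1.** *If $K\ge1$, $\Delta\ge0$, and $(\lambda+\Delta)^2-K^2\lambda^2\le S$ for all $\lambda\ge0$, then $\Delta^2\le(1-K^{-2})S$.*

To see this, take $\lambda=\Delta/(K^2-1)$, or let $\lambda\to\infty$ if $K=1$.

**Fact 2.** *Let $\gamma=N(0,I_d)$. If $\nu$ is centered and $\operatorname{Var}_\nu\psi\le2\,\mathbb E_\nu|\nabla\psi|^2$ for all smooth $\psi$, then*

$$W_2^2(\nu,\gamma)\le\tfrac43\operatorname{KL}(\nu\|\gamma).$$

Write $H$ and $I$ for relative entropy and Fisher information with respect to $\gamma$. Under these hypotheses, [13, Theorem 1] gives $H\le(1-\log2)I\le I/3$. The hypotheses persist along the Ornstein–Uhlenbeck flow, whose Poincaré constant at time $t$ is at most $2e^{-2t}+1-e^{-2t}$. Along this flow, $\dot H=-I$ and $W_2(\nu,\gamma)\le\int_0^\infty\sqrt I\,dt$ [14]. Integrating $\sqrt I\le-\dot H/\sqrt{3H}$ proves Fact 2.

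**Proof of Lemma 4.** The images of $g$ and $g'$ are closed, and both equal the support of $X$. Thus $T$ is a bijection with $T_\#P_\pm=P'_\pm$.

(a) The product bound follows from the definition of distortion. Suppose $\operatorname{Lip}(T)=\ell<1$. Gaussian concentration gives $\log\mathbb E e^{\lambda(TV)_1}\le\ell^2\lambda^2/2+O(\lambda)$ as $\lambda\to\infty$. But $TV$ is a mixture of identity-covariance Gaussians, so the left side is at least $\lambda^2/2-O(\lambda)$, a contradiction. The same argument applies to $T^{-1}$. In particular, both constants are at most $L^2$.

(b) Change of variables gives $p_y(v)\le L^{2d}p'_y(Tv)$ almost everywhere, and hence everywhere by continuity. Suppose $\Delta=\operatorname{dist}(T\mu_c,C'_y)>0$. Let $u$ be the unit vector pointing from the nearest point of $C'_y$ to $T\mu_c$. At $v=T^{-1}(T\mu_c+\lambda u)$ we obtain

$$\alpha e^{-L^2\lambda^2/2}\le L^{2d}e^{-(\lambda+\Delta)^2/2}.$$

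Now apply Fact 1.

(c) Put $K=L^2$. For $z\in\mathbb R^d$, let $\rho_z$ be the law of $T(\mu_c+z+G)$, and let $M(z)$ be its mean. Define

$$N_z=2\operatorname{KL}\big(\rho_z\,\|\,N(M(z),I)\big).$$

This is finite, since $\rho_z$ has bounded density and finite variance. Suppose $\Delta=\operatorname{dist}(M(0),C'_y)>0$. Let $x_0$ be the nearest point of $C'_y$, and put $u=(M(0)-x_0)/\Delta$.

*Large distortion.* Since $\rho_0\le P'_y/\alpha$, Jensen's inequality gives

$$e^{\Delta^2}\le\int e^{\Delta\langle u,x-x_0\rangle}\,d\rho_0(x)\le e^{A+\Delta^2/2}.$$

So $\Delta^2\le2A$. If $K^2>6/5$, then $1-L^{-2}>1/12$, and (c) follows. Assume from now on that $K^2\le6/5$.

*An entropy bound.* We claim that

$$N_z+\operatorname{dist}(M(z),C'_y)^2\le|z|^2+2K^2A.\tag{5}$$

Relative entropy is invariant under $T$, and $p_y\ge\alpha\varphi(\cdot-\mu_c)$. Hence

$$\int\log\frac{d\rho_z}{dP'_y}\,d\rho_z\le\frac{|z|^2}2+A.\tag{6}$$

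For the subclasses $j$ of $\mathcal I'$ with label $y$, put $a_j=\mu'_j-M(z)$. Let $a_*$ be the shortest vector in their convex hull, so that $|a_j|^2\ge|a_*|^2+|a_j-a_*|^2$. For $W\sim\rho_z$, set

$$E_j=\langle W-M(z),a_j-a_*\rangle-\tfrac12|a_j-a_*|^2.$$

Since $W-M(z)$ has mean zero,

$$\mathbb E\log\frac{p'_y(W)}{\varphi(W-M(z))}\le-\frac{|a_*|^2}2+\mathbb E\log\sum_j\pi'_je^{E_j}.\tag{7}$$

As $T$ is $K$-Lipschitz, Gaussian concentration gives $\mathbb E e^{E_j/K^2}\le1$. Use subadditivity of $x\mapsto x^{1/K^2}$, then Jensen's inequality, then $\pi'_j\ge\alpha$, to get

$$\mathbb E\log\sum_j\pi'_je^{E_j}\le K^2\log\sum_j(\pi'_j)^{1/K^2}\le(K^2-1)A.$$

The left sides of (6) and (7) sum to $N_z/2$. This proves (5).

*Steering the mean.* The function $e(z)=M(z)-T(\mu_c+z)$ is continuous and has norm at most $K\sqrt d$. For any target $w$, the map $x\mapsto w-e(T^{-1}x-\mu_c)$ sends the closed ball of radius $K\sqrt d$ about $w$ into itself. By Brouwer's theorem it has a fixed point, which gives a $z$ with $M(z)=w$.

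Given $\lambda\ge0$, choose $z$ with $M(z)=M(0)+\lambda u$. Then $\operatorname{dist}(M(z),C'_y)=\lambda+\Delta$.

*Comparing distances.* Since $T^{-1}$ is $K$-Lipschitz, $|z|\le KW_2(\rho_z,\rho_0)$. Squared Wasserstein distance is the squared distance between the means plus the squared Wasserstein distance between the centered laws. Both centered laws are $K$-Lipschitz images of a standard Gaussian, so their Poincaré constants are at most $K^2\le2$. Fact 2 and the triangle inequality give

$$|z|^2\le K^2\lambda^2+\tfrac23K^2\big(\sqrt{N_z}+\sqrt{N_0}\big)^2\le K^2\lambda^2+N_z+4N_0.$$

The last step uses $\frac23K^2\le\frac45$ and $(x+y)^2\le\frac54x^2+5y^2$.

Now apply (5) at $z$ and at $0$. The unknown $|z|^2$ cancels, leaving

$$(\lambda+\Delta)^2-K^2\lambda^2\le10K^2A\le12A.$$

By Fact 1, $\Delta^2\le12(1-L^{-4})A\le12(D^*)^2$. $\square$

**Proof of Theorem 2.** Call an instance in $\mathcal C(d,\alpha,L,D)$ *plausible* if its law is within $n^{-1/3}$ of the empirical law on every set of the form (orthant) $\times$ (label). By the VC inequality and Borel–Cantelli, the true instance $\mathcal I$ is almost surely plausible for all large $n$. We work on this event.

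*Compactness.* Consider plausible instances $\mathcal I_n$ along any sequence $n\to\infty$. Their laws converge weakly to the true law. Translate each latent space so that one mean is $0$. Since there are at most $1/\alpha$ subclasses, we may pass to a subsequence with fixed labels and convergent masses.

Put $\sigma_n=1/\operatorname{Lip}(g_n^{-1})$. The subclass laws are tight, because their masses are at least $\alpha$. This bounds $\sigma_n$, and then the *centers* $g_n(\mu_{c,n})$. No subsequence has $\sigma_n\to0$, since the true law would then be finitely supported. The latent means are therefore bounded.

By Arzelà–Ascoli, a further subsequence converges in its means, and locally uniformly in its maps. The limit is an instance $\mathcal I'\in\mathcal C(d,\alpha,L,D)$ with the true law of $(X,Y)$, so Lemma 4 applies to $\mathcal I$ and $\mathcal I'$.

(a) For each label, collect the centers with that label from all plausible instances. Predict the label of the set nearer to $X$.

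Let $c$ be a true subclass, and let $c'$ be an oppositely labeled subclass of a limit $\mathcal I'$. By Lemma 4(a), one of $T,T^{-1}$ is $L$-Lipschitz and the other is $L^2$-Lipschitz. Apply Lemma 4(b), exchanging the instances if necessary. Since both gaps are at least $D$, we obtain

$$|\mu_c-T^{-1}\mu'_{c'}|\ge(D-\Delta_d)/L^2\ge2L(\sqrt d+s).$$

With $\sigma=1/\operatorname{Lip}(g^{-1})$, it follows that $|g(\mu_c)-g'(\mu'_{c'})|\ge2\sigma L(\sqrt d+s)$.

Fix $r<\sqrt d+s$. By compactness, for large $n$ all plausible centers with the opposite label are at distance at least $2\sigma Lr$ from $g(\mu_c)$. The point $g(\mu_c)$ is itself a plausible center, and $|g(\mu_c+G)-g(\mu_c)|\le\sigma L|G|$. The prediction is therefore correct whenever $|G|<r$. Let $r\uparrow\sqrt d+s$ and use $\Pr(|G|\ge\sqrt d+s)\le e^{-s^2/2}$.

(b) Choose any plausible instance. Take an affine function $\ell_n$ with unit gradient such that $y_c\ell_n(\mu_{c,n})\ge D/2$ for all its subclasses. Extend $\ell_n\circ g_n^{-1}$ to $\mathbb R^q$ with the same Lipschitz constant, and predict its sign.

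Any subsequence has a further subsequence along which the instances converge and $\ell_n\to\ell$. The extended scores have bounded Lipschitz constants, so they converge to $\ell\circ g'^{-1}$ on the support of $X$.

On a true subclass $c$, the limiting signed score is $y_c\,\ell(T(\mu_c+G))$. It is $L^2$-Lipschitz in $G$. By Lemma 4(c), its mean is at least $D/2-\sqrt{12}\,D^*\ge L^2s$. It is therefore nonpositive with probability at most $e^{-s^2/2}$. Fatou's lemma finishes the proof. $\square$

### A.4 Proof of Theorem 3

As before, it suffices to treat $d=5$. Write $v=(t,u,\omega)\in\mathbb R\times\mathbb R^2\times\mathbb R^2$. Put $D=(1-\delta)\sqrt{2A}$ and $\Lambda=\{j/A:j\in\mathbb Z,\ |j|\le A^2\}$.

*The subclasses.* For each $\lambda\in\Lambda^2$, take two positive subclasses with means $(1/A,\lambda,\pm De_1)$ and two negative ones with means $(-1/A,\lambda,\pm De_2)$. Give these equal masses summing to $1-2\alpha$. Each mass is of order $A^{-4}$, so it exceeds $\alpha$ for small $\alpha$.

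Add two rare subclasses of mass $\alpha$, with labels $\pm$ and means $h_\pm=\pm(1/A,De_1,0)$. Oppositely labeled means are at distance at least $D$.

*An approximate symmetry.* Let $\mathbb B(r)$ be the ball of radius $r$ about the origin. Call a quantity *negligible* if it is at most $A^{O(1)}\alpha^\delta$. Poisson summation and a Gaussian tail bound give

$$\vartheta(x):=A^{-1}\sum_{\lambda\in\Lambda}\varphi(x-\lambda)=1+O(e^{-cA^2})\quad\text{in }C^2[-A/2,A/2],$$

for some $c>0$. For a suitable constant $\kappa_0\asymp A^{-2}$, define

$$\begin{aligned}r_+&=\kappa_0e^{-D^2/2}\varphi(t-1/A)\varphi(\omega)\cosh(D\omega_1),\\ r_-&=\kappa_0e^{-D^2/2}\varphi(t+1/A)\varphi(\omega)\cosh(D\omega_2).\end{aligned}$$

Then

$$\frac{p_+}{r_+}=\vartheta(u_1)\vartheta(u_2)+\frac{\alpha e^{D^2/2}}{\kappa_0}\,\varphi(u-De_1)\operatorname{sech}(D\omega_1),$$

and similarly for $p_-$. Since $\alpha e^{D^2/2}\le\alpha^\delta$, we have $p_\pm=r_\pm e^{\eta_\pm}$ with $\eta_\pm$ negligible in $C^2(\mathbb B(A/2))$.

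The functions $r_\pm$ do not depend on $u$. Moreover, $\log(r_+/r_-)$ is $2t/A$ plus a function of $\omega$.

*Making it exact.* Let $\Psi_1$ add $\frac A2(\eta_+-\eta_-)\chi$ to $t$, where $\chi$ is a standard smooth cutoff, equal to $1$ on $\mathbb B(A/3)$ and supported in $\mathbb B(A/2)$. This map is negligibly close to the identity in $C^2$, so it is a diffeomorphism.

On $\mathbb B(A/3)$ we have $(r_+/r_-)\circ\Psi_1=p_+/p_-$. Hence, on $\mathbb B(A/4)$, the pushed-forward densities are $r_\pm e^\eta$ with one common function $\eta$, given by

$$\eta\circ\Psi_1=\eta_++\log r_+-\log r_+\circ\Psi_1-\log\det\nabla\Psi_1.$$

This function is negligible in $C^1$, because the first two derivatives of $\log r_+$ are $A^{O(1)}$ on these balls.

Next, let $\Psi_2$ add $\tilde\chi\int_0^{u_1}(e^\eta-1)$ to $u_1$. The integral is along the $u_1$ direction, and $\tilde\chi$ is a cutoff equal to $1$ on $\mathbb B(A/5)$ and supported in $\mathbb B(A/4)$. This map leaves $r_\pm$ unchanged and has Jacobian $e^\eta$ on $\mathbb B(A/5)$.

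Thus $\Psi=\Psi_2\circ\Psi_1$ is a diffeomorphism negligibly close to the identity in $C^1$, and $\Psi_\#P_\pm$ has density exactly $r_\pm$ on $\mathbb B(A/6)$.

*The rotation.* Choose a smooth function $\beta$ with $\beta=\pi$ on $[0,3\sqrt A]$, $\beta=0$ on $[A/6,\infty)$, and $|r\beta'(r)|=O(1/\log A)$. Let $\Theta$ rotate $u$ through the angle $\beta(|v|)$.

This map preserves volume, $t$, $|u|$ and $\omega$, and it is the identity outside $\mathbb B(A/6)$. It therefore preserves $\Psi_\#P_\pm$. Both $\Theta$ and its inverse are $(1+O(1/\log A))$-Lipschitz.

It follows that $T=\Psi^{-1}\circ\Theta\circ\Psi$ preserves $P_\pm$, and that $T$ and $T^{-1}$ are $L$-Lipschitz for small $\alpha$. On $\mathbb B(2\sqrt A)$, the map $T$ is negligibly close in $C^1$ to $(t,u,\omega)\mapsto(t,-u,\omega)$. That isometry sends $h_+$ to within $2/A$ of $h_-$. Scheffé's lemma gives

$$\operatorname{TV}\big(T_\#N(h_+,I),\,N(h_-,I)\big)\to0,$$

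and Lemma 1 applies. $\square$
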